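\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf A short Proof and a Correction of the Bias Expansion for bias reduced
functional Kernel Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birke and Greger reduce the bias of kernel estimators with a functional covariate by
combining several bandwidths. Their main theorem is a second order expansion of the
remaining bias. We show that it is false as stated, and we give a short, self-contained
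proof of the correct expansion under the same assumptions. The random denominator of the
estimator is handled by deleting one observation, so that no variance calculation,
concentration bound or expansion of a quotient is needed. The correct formula has a
different constant and an additional term, which may dominate. Except for slowly varying
small ball probabilities, this term can be removed by a data driven choice of the weights.
\end{abstract}

\section{Introduction}
Kernel estimators are a standard tool for describing how a real response depends on a
random curve, see \citet{FV}. They average the responses whose covariates lie within
distance $h$ of a given curve $\chi$. Since distances are nonnegative, the linear part of
the smoothing error does not average out, and the bias is in general of order $h$.

Several remedies are known. \citet{BFV} fit a locally linear model to functional data.
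For real covariates, \citet{Cheng} compute an estimator at several bandwidths and
extrapolate to bandwidth zero by least squares. \citet{OS} extrapolate nearest neighbour
estimators in the observed radii, and \citet{Cao} regress the responses directly on the
distances. \citet{BG} carry the method of \citet{Cheng} over to functional covariates.
For bandwidths proportional to $h_0$ their main result, Theorem 3.3, asserts in the
notation of Section \ref{se:fda} that
\begin{equation}\label{claim}
\Bias(\widehat m_B)=Sh_0^2+R_n(\chi)+O\big((nL(h_0))^{-1}\big)+o(h_0^2).
\end{equation}

The probabilistic difficulty in such a result is the random denominator. \citet{BG}
refer for this step to \citet{FMV}, who expand the quotient and bound two correction
terms, namely the covariance of numerator and denominator and a weighted second moment of
the denominator. The same problem arises in self-normalised importance sampling, where
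bias bounds of order $1/n$ are derived from second moments by \citet{Agapiou} and
\citet{Cardoso}, see also \citet{Del} for the leading term. An older observation is that a
ratio estimator becomes unbiased if one unit is drawn with probability proportional to
its weight. It is due to \citet{Lahiri} and \citet{Midzuno}, is closely related to the
covariance formula of \citet{HR}, and is also used by \citet{Cardoso}.

In this paper we combine that observation with the familiar leave-one-out formula for a
weighted mean. This disposes of the denominator in three lines, given in Section
\ref{se:general}. What remains are the Taylor expansion and the application of Fubini's
theorem from \citet{FMV}, which we include. The outcome, stated in Section \ref{se:fda},
differs from (\ref{claim}), and necessarily so: \emph{formula (\ref{claim}) is false under
the assumptions of \citet{BG}, even as a statement about the order of the bias.} We prove
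the correct expansion under those assumptions, say when it takes the form
(\ref{claim}), and give modified weights which restore the order $h_0^2$. Section
\ref{se:counter} contains the counterexamples. The remaining proofs are in the appendix,
and none of them relies on a result from the papers cited above.

\section{A general bound for weighted means}\label{se:general}
Let $(W_k,Z_k)$, $k=1,\ldots,n$, be i.i.d.\ with $0\le W_1\le w$, $E[W_1]>0$, and
$|Z_1|\le c$ whenever $W_1>0$. With the convention $0/0=0$, used throughout, put
\[
N=\sum_{k=1}^nW_k,\qquad T=\frac1N\sum_{k=1}^nW_kZ_k,\qquad
\theta=\frac{E[W_1Z_1]}{E[W_1]}.
\]
Since $N$ and $T$ are symmetric in the observations,
\[
E[W_1T]=\tfrac1nE[NT]=E[W_1Z_1]\qquad\text{and}\qquad E[W_1/N]\le\tfrac1n .
\]
Let $T'$ be the weighted mean without the first observation. Then $|T'|\le c$ and
$NT=W_1Z_1+(N-W_1)T'$, so that
\[
|T-T'|=\frac{W_1}{N}\,|Z_1-T'|\le 2c\,\frac{W_1}{N}.
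\]
As $T'$ is independent of $W_1$ and $|W_1-E[W_1]|\le w$, we obtain
\[
E[W_1]\,\big|\theta-E[T]\big|=\big|\Cov(W_1,T)\big|
=\big|E\big[(W_1-E[W_1])(T-T')\big]\big|\le\frac{2cw}{n}.
\]
This proves the following theorem. The event $N=0$ needs no separate treatment.

\begin{theo}\label{th:ratio}
For every $n\ge1$,
\[
\big|E[T]-\theta\big|\le\frac{2cw}{nE[W_1]}.
\]
\end{theo}

\section{Application to Functional Kernel Estimators}\label{se:fda}
We use the setting of \citet{BG} and omit their indices $\Phi$ and $\chi$. The
observations $(Y_k,\X_k)$, $k=1,\ldots,n$, are independent copies of a pair $(Y,\X)$ in
$\mathbb R\times\mathcal E$, where $\mathcal E$ is a separable Banach space. Fix
$\chi\in\mathcal E$ and write $D=\|\X-\chi\|$ and $D_k=\|\X_k-\chi\|$. For given
transformations $\Phi_n$ let
\[
E[\Phi_n(Y)\mid\X=x]=m(x)+R_n(x).
\]
Here $m(\chi)$ is the target and $R_n$ is a remainder, of which we only use that the
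sequence $R_n(\chi)$ is bounded. The standard choices are
\begin{enumerate}
\item $\Phi_n(Y)=Y$, where $m$ is the regression function,
\item $\Phi_n(Y)=I_{\{Y\le y\}}$, where $m$ is the conditional distribution function at $y$,
\item $\Phi_n(Y)=b^{-1}K_0((y-Y)/b)$ with $b\to0$, where $m=f(\cdot,y)$ is the
conditional density at $y$.
\end{enumerate}
The pilot estimator with bandwidth $h$ is
\[
\widehat m_h=\frac{\sum_{k=1}^nK(D_k/h)\Phi_n(Y_k)}{\sum_{k=1}^nK(D_k/h)}.
\]
Its bias is described by the functions
\[
\varphi(s)=E[m(\X)-m(\chi)\mid D=s],\qquad L(t)=P(D\le t),\qquad
\tau_h(s)=\frac{L(hs)}{L(h)},
\]
where $\varphi(0)=0$. We keep the assumptions of \citet{BG} together with their labels.
\begin{itemize}
\item[$A_0$:] $m$ is continuous near $\chi$.
\item[$A_1$:] $\varphi$ is twice differentiable at $0$.
\item[$A_2$:] $L(0)=0$, and $h_0=h_{0,n}$ satisfies $h_0\to0$ and $nL(h_0)\to\infty$.
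\item[$A_3$:] As $h\to0$, $\tau_h$ converges pointwise on $[0,1]$ to a function $\tau_0$.
\item[$A_4$:] $K$ vanishes outside $[0,1]$ and $K(1)>0$. On $[0,1)$ the derivative $K'$
exists and lies between two negative constants.
\item[$A_5$:] $K_0$ is a symmetric Lipschitz probability density on $[-1,1]$.
\item[$A_6$:] The bandwidths are $h_i=C_ih_0$ with fixed $1<C_1<\ldots<C_B$, $B\ge2$.
\end{itemize}
As usual, $K(1)$ is understood to equal the left limit of $K$ at $1$. Thus $K$ is Lipschitz
on $[0,1]$ with values in $[K(1),K(0)]$. For a nonconstant vector $u\in\mathbb R^B$, the
intercept of a least squares line with design points $u_i$ has the weights
\begin{equation}\label{weights}
g_i(u)=\frac{\sum_ku_k^2-u_i\sum_ku_k}{B\sum_ku_k^2-(\sum_ku_k)^2},
\qquad \sum_ig_i(u)=1,\qquad\sum_ig_i(u)u_i=0 .
\end{equation}
They do not change when $u$ is rescaled. With $g_i=g_i(C_1,\ldots,C_B)$, the bias reduced
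estimator is
\[
\widehat m_B=\sum_{i=1}^Bg_i\widehat m_{h_i}.
\]

\subsection{Bias}
We need the constants
\begin{gather*}
M_0=K(1)-\int_0^1(sK(s))'\tau_0(s)\,ds,\qquad M_1=K(1)-\int_0^1K'(s)\tau_0(s)\,ds,\\
M_3^*=K(1)-\int_0^1(s^2K(s))'\tau_0(s)\,ds,\qquad
S^*=\frac12\varphi''(0)\frac{M_3^*}{M_1}\sum_{i=1}^Bg_iC_i^2 .
\end{gather*}
Note that $M_1\ge K(1)>0$. The constant $S$ in (\ref{claim}) is defined like $S^*$, but
with $M_3=K(1)-M_3^*$ in place of $M_3^*$. Further, let
\begin{gather*}
\mu_p(h)=\frac{E[(D/h)^pK(D/h)]}{E[K(D/h)]},\qquad
\Delta(h_0)=\sum_{i=1}^Bg_ih_i\mu_1(h_i),\\
\omega_n=\sup_{\|x-\chi\|\le h_B}|R_n(x)-R_n(\chi)| .
\end{gather*}
The following result is the corrected form of Theorem 3.3 in \citet{BG}.

\begin{theo}\label{th:bias}
Suppose that $A_0$--$A_4$ and $A_6$ hold. Then
\[
\Bias(\widehat m_B)=S^*h_0^2+R_n(\chi)+\varphi'(0)\Delta(h_0)+O(\omega_n)
+O\big((nL(h_0))^{-1}\big)+o(h_0^2),
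\]
and
\begin{equation}\label{delta}
\Delta(h_0)=O\Big(h_0\max_{1\le i\le B}\int_0^1|\tau_{h_i}(s)-\tau_0(s)|\,ds\Big)=o(h_0).
\end{equation}
\end{theo}

For the three standard choices of $\Phi_n$ this reads as follows.

\begin{cor}\label{cor}
Suppose that $A_0$--$A_4$ and $A_6$ hold.
\begin{enumerate}
\item For the regression function and for the conditional distribution function,
\[
\Bias(\widehat m_B)=S^*h_0^2+\varphi'(0)\Delta(h_0)+O\big((nL(h_0))^{-1}\big)+o(h_0^2).
\]
\item For the conditional density, if $A_5$ holds and $\partial_y^2f$ exists near
$(\chi,y)$ and is jointly continuous at this point,
\begin{align*}
\Bias(\widehat m_B)={}&S^*h_0^2+\varphi'(0)\Delta(h_0)
+\frac{b^2}2\,\partial_y^2f(\chi,y)\int_{-1}^1v^2K_0(v)\,dv\\
&+O\big((nL(h_0))^{-1}\big)+o(h_0^2)+o(b^2).
\end{align*}
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:rate}\rm
In the first part of the corollary, (\ref{claim}) holds with $S^*$ in place of $S$ if and
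only if $\varphi'(0)\Delta(h_0)=O((nL(h_0))^{-1})+o(h_0^2)$. By (\ref{delta}) it suffices
that $\varphi'(0)=0$ or that
\begin{equation}\label{rate}
\int_0^1|\tau_h(s)-\tau_0(s)|\,ds=o(h).
\end{equation}
With $O(h)$ on the right hand side one still has $\Delta(h_0)=O(h_0^2)$. Condition
(\ref{rate}) holds if $L(t)=ct^\gamma(1+o(t))$ with $c,\gamma>0$, because then
$\tau_h(s)=s^\gamma+o(h)$ uniformly in $s$. It also holds if
$L(t)\sim ct^\gamma\exp(-at^{-\beta})$ with $a,c>0$, $\gamma\in\mathbb R$ and $\beta>1$.
Indeed, $s^{-\beta}-1\ge-\beta\log s$ gives $\tau_h(s)\le2s^{\gamma+a\beta h^{-\beta}}$
for small $h$, so that $\tau_0=0$ on $[0,1)$ and the integral is $O(h^\beta)$.
\end{rem}

\subsection{Data driven Weights}
The term $\Delta(h_0)$ appears because the first order bias of $\widehat m_{h_i}$ is
proportional to the mean distance $h_i\mu_1(h_i)$, and only approximately to $h_i$. In the
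spirit of \citet{OS} we may therefore extrapolate in the observed mean distances
\[
\widehat d_i=\frac{\sum_{k=1}^nK(D_k/h_i)D_k}{\sum_{k=1}^nK(D_k/h_i)},\qquad i=1,\ldots,B.
\]
Let $\mathcal A$ be the event that $\widehat d_1>0$, the vector $\widehat d$ is nonconstant
and $\max_i|g_i(\widehat d)-g_i|\le1$. Put $\widehat g_i=g_i(\widehat d)$ on $\mathcal A$
and $\widehat g_i=g_i$ otherwise, and define
$\widetilde m_B=\sum_i\widehat g_i\widehat m_{h_i}$.

\begin{theo}\label{th:data}
Suppose that $A_0$--$A_4$ and $A_6$ hold and that $M_0>0$. Then
\[
\Bias(\widetilde m_B)=S^*h_0^2+R_n(\chi)+O(\omega_n)+O\big((nL(h_0))^{-1}\big)+o(h_0^2).
\]
If $\omega_n$ is bounded, then also
$\Var(\widetilde m_B)=O\big(\max_i\Var(\widehat m_{h_i})+(nL(h_0))^{-1}\big)$.
\end{theo}

No rate in $A_3$ is required here. The condition $M_0>0$ also occurs in \citet{FMV}.
Formula (\ref{fubini}) below gives $M_0\ge sK(1)(1-\tau_0(s))$ for every $s\in(0,1]$, so it
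can only fail if $\tau_0=1$ on $(0,1]$, that is, if $L$ varies slowly at $0$.

\section{Counterexamples}\label{se:counter}
Theorem \ref{th:bias} differs from (\ref{claim}) in the term $\Delta(h_0)$, the constant
$S^*$ and the term $O(\omega_n)$. We show that each of these changes is needed. Let
$\chi=0$ and $\X=De$, where $e\in\mathcal E$ is a unit vector and $D$ takes values in
$[0,1]$. Let $Y=\|\X\|^p+\varepsilon$ with an independent standard normal error, and take
$h_0=n^{-1/4}$. Unless specified, $K$ and $C_1,\ldots,C_B$ are arbitrary subject to $A_4$
and $A_6$. Write $G_q=\sum_ig_iC_i^q$. Pairing the terms $(i,k)$ and $(k,i)$ in
(\ref{weights}) gives
\[
G_q=-\frac{\sum_{i<k}C_iC_k(C_k-C_i)(C_k^{q-1}-C_i^{q-1})}{\sum_{i<k}(C_k-C_i)^2},
\]
so $G_q\ne0$ for all $q\neq1$.

\begin{prop}\label{prop}
In each of the following cases $A_0$--$A_4$ and $A_6$ hold and (\ref{claim}) fails.
\begin{enumerate}
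\item Let $L(t)=(t+t^{1+\alpha})/2$ with $0<\alpha\le1$, $p=1$ and $\Phi_n(Y)=Y$. The bias
has exact order $h_0^{1+\alpha}$, whereas (\ref{claim}) gives $o(h_0^2)$ for any value
of $M_3$.
\item Let $L(t)=t$, $p=2$, $\Phi_n(Y)=Y$ and $K(s)=2-s$ on $[0,1]$. The bias is
$\frac5{18}G_2h_0^2+O(h_0^3)$, whereas $S=\frac7{18}G_2$.
\item Let $L(t)=t$, $p=1/2$ and $\Phi_n(Y)=n^{-1/4}Y$, so that $m=0$ and
$R_n(x)=n^{-1/4}\|x\|^{1/2}$. The bias has exact order $h_0^{3/2}$, whereas (\ref{claim})
gives $o(h_0^2)$.
\end{enumerate}
\end{prop}

Since $\alpha$ may be arbitrarily small, the bound $o(h_0)$ in (\ref{delta}) cannot be
improved by any power of $h_0$. The case $\alpha=1$ shows that (\ref{claim}) already fails
when $D$ has a positive linear density. In the proof of \citet{BG} the first discrepancy
arises when $h_i\mu_1(h_i)$ is replaced by $h_iM_0/M_1$. Under $A_3$ this costs $o(h_0)$
and not $o(h_0^2)$. The second comes from integrating $(s^2K(s))'$ against $\tau_0$ instead
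of $1-\tau_0$, and the third from replacing a local average of $R_n$ by $R_n(\chi)$.

\section{Concluding remarks}
The bias of the extrapolated estimator can be derived from symmetry, the deletion of one
observation and elementary calculus. For regression and conditional distribution functions,
fixed weights always reduce the smoothing bias to $o(h_0)$. Whether they reach the order
$h_0^2$ depends on how fast $\tau_h$ converges, while the data driven weights reach it
whenever $M_0>0$. We have not re-examined the variance formula, the limit distribution or
the uniform rates in \citet{BG}. The centring in their Theorem 3.9 and the bias terms in
their Theorems 3.10--3.12 are taken from (\ref{claim}) and call for corresponding changes.

\appendix
\section{Appendix: Proofs}
Throughout we write $\epsilon_n=(nL(h_0))^{-1}$, which tends to $0$ by $A_2$.

\subsection{Proof of Theorem \ref{th:bias} and Corollary \ref{cor}}
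Let $h\in\{h_1,\ldots,h_B\}$, $W_k=K(D_k/h)$ and $Z_k=m(\X_k)+R_n(\X_k)$. Conditioning on
the covariates gives $E[\widehat m_h]=E[T]$. Theorem \ref{th:ratio} applies with $w=K(0)$,
$E[W_1]\ge K(1)L(h_0)$ and, by $A_0$, $c=O(1+\omega_n)$. Hence
\begin{equation}\label{pilot}
E[\widehat m_h]=m(\chi)+R_n(\chi)+\frac{E[\varphi(D)K(D/h)]}{E[K(D/h)]}
+O(\omega_n+\epsilon_n).
\end{equation}
By $A_1$ we have $\varphi(s)=\varphi'(0)s+\frac12\varphi''(0)s^2+o(h^2)$ uniformly in
$s\in[0,h]$. The quotient in (\ref{pilot}) is therefore
$\varphi'(0)h\mu_1(h)+\frac12\varphi''(0)h^2\mu_2(h)+o(h^2)$, and $\sum_ig_i=1$ yields
\[
\Bias(\widehat m_B)=R_n(\chi)+\varphi'(0)\Delta(h_0)
+\frac{h_0^2}2\varphi''(0)\sum_ig_iC_i^2\mu_2(h_i)+O(\omega_n+\epsilon_n)+o(h_0^2).
\]
For a Lipschitz function $\psi$ on $[0,1]$, take expectations in
$\psi(t)=\psi(1)-\int_0^1\psi'(s)I_{\{t\le s\}}\,ds$ to get
\begin{equation}\label{fubini}
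E[\psi(D/h)\mid D\le h]=\psi(1)-\int_0^1\psi'(s)\tau_h(s)\,ds .
\end{equation}
With $\psi(s)=s^jK(s)$, $j=0,1,2$, this shows that $\mu_1(h)-M_0/M_1$ and
$\mu_2(h)-M_3^*/M_1$ are both $O(\int_0^1|\tau_h-\tau_0|)$, which is $o(1)$ by $A_3$ and
dominated convergence. The statement on $\mu_2$ gives the constant $S^*$. The statement on
$\mu_1$ gives (\ref{delta}), because $\sum_ig_ih_i=0$. This proves Theorem \ref{th:bias}.

In the first part of the corollary $R_n=0$. In the second, Taylor's formula and the symmetry
of $K_0$ give
\[
R_n(x)=\int_{-1}^1K_0(v)\big(f(x,y-bv)-f(x,y)\big)dv
=\frac{b^2}2\,\partial_y^2f(\chi,y)\int_{-1}^1v^2K_0(v)\,dv+o(b^2)
\]
uniformly in $\|x-\chi\|\le h_B$. In particular $\omega_n=o(b^2)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:data}}
The random weights call for a standard mean square bound, compare \citet{Agapiou}. In the
setting of Section \ref{se:general},
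\[
T-\theta=(T-\theta)\Big(1-\frac N{E[N]}\Big)+\frac1{E[N]}\sum_{k=1}^nW_k(Z_k-\theta).
\]
Here $|T-\theta|\le2c$, and the summands on the right are independent and centred. Each of
the two terms thus has second moment at most $4c^2nE[W_1^2]/(E[N])^2\le4c^2w/(nE[W_1])$.
Let $\widehat\mu_{j,i}$ be the weighted mean with $W_k=K(D_k/h_i)$ and $Z_k=(D_k/h_i)^j$.
Then $\widehat d_i=h_i\widehat\mu_{1,i}$ and
\begin{equation}\label{mse}
E\big[(\widehat\mu_{j,i}-\mu_j(h_i))^2\big]=O(\epsilon_n),\qquad j=1,2.
\end{equation}
Put $d_i=h_i\mu_1(h_i)$. The vector $d/h_0$ tends to $(M_0/M_1)(C_1,\ldots,C_B)$. As
$M_0>0$, there is a ball $\mathcal U$ around this limit which consists of nonconstant
vectors with positive entries, and on which each function $g_i(\cdot)$ is Lipschitz and
differs from $g_i$ by at most $1$. If $\widehat d/h_0\in\mathcal U$, then $\mathcal A$
occurs. By (\ref{mse}) and Chebyshev's inequality,
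$P(\widehat d/h_0\notin\mathcal U)=O(\epsilon_n)$. Since $|\widehat g_i|\le|g_i|+1$ always
holds, it follows that
\begin{equation}\label{ghat}
P(\mathcal A^c)=O(\epsilon_n),\qquad E\big[(\widehat g_i-g_i(d))^2\big]=O(\epsilon_n),
\qquad g_i(d)\to g_i .
\end{equation}

On $\mathcal A$ all pilot estimators have positive denominators. Expanding $\varphi$ as
before, we get on this event
\begin{align*}
E[\widetilde m_B\mid D_1,\ldots,D_n]={}&m(\chi)+R_n(\chi)
+\varphi'(0)\sum_i\widehat g_i\widehat d_i\\
&+\frac{h_0^2}2\varphi''(0)\sum_i\widehat g_iC_i^2\widehat\mu_{2,i}+O(\omega_n)+o(h_0^2),
\end{align*}
with nonrandom bounds on the remainders. The first sum vanishes by (\ref{weights}). The
coefficient of $h_0^2$ is bounded, and by (\ref{mse}) and (\ref{ghat}) it tends to $S^*$ in
probability, hence also in mean. On $\mathcal A^c$ the conditional expectation is
$O(1+\omega_n)$. Taking expectations and using $P(\mathcal A^c)=O(\epsilon_n)$ proves the
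expansion of the bias.

If $\omega_n$ is bounded, so are the numbers $a_i=E[\widehat m_{h_i}]$. The variance bound
then follows from (\ref{ghat}) by taking second moments in
\[
\widetilde m_B-\sum_ig_i(d)a_i
=\sum_i\widehat g_i(\widehat m_{h_i}-a_i)+\sum_i(\widehat g_i-g_i(d))a_i .
\]
\hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}
In all three cases $m$ is continuous, $\tau_0(s)=s$ and $\epsilon_n=O(h_0^3)$. The function
$\varphi(s)$ equals $s$, $s^2$ and $0$, respectively. So the assumptions hold, and in the
first and third case $S=0$ and $R_n(\chi)=0$. For $\Phi_n(Y)=Y$, Theorem \ref{th:ratio} with
$Z_k=D_k^p$ gives
\begin{equation}\label{example}
E[\widehat m_B]=\sum_ig_ih_i^p\mu_p(h_i)+O(h_0^3).
\end{equation}
Let $U$ have a density proportional to $K$ on $[0,1]$, and let $h\le1$.

In the first case the density of $D$ is proportional to $1+(1+\alpha)t^\alpha$. With
$\eta=(1+\alpha)h^\alpha$ we find
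\[
\mu_1(h)=\frac{E[U]+\eta E[U^{1+\alpha}]}{1+\eta E[U^\alpha]}
=E[U]+\frac{\eta\Cov(U,U^\alpha)}{1+\eta E[U^\alpha]}.
\]
Since $\sum_ig_ih_i=0$, the bias equals
$(1+\alpha)\Cov(U,U^\alpha)G_{1+\alpha}h_0^{1+\alpha}+o(h_0^{1+\alpha})$. The covariance is
positive, because $U$ is nondegenerate and $t\mapsto t^\alpha$ is strictly increasing.

In the other two cases $\mu_p(h)=E[U^p]$. For $K(s)=2-s$ we have $E[U^2]=5/18$, while
$M_1=3/2$ and $M_3=\int_0^1(4s-3s^2)s\,ds=7/12$. This settles the second case. In the third,
(\ref{example}) is multiplied by $n^{-1/4}=h_0$, so the bias is
$E[U^{1/2}]G_{1/2}h_0^{3/2}+O(h_0^4)$. \hfill$\Box$

\end{document}
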